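# A Critical Exponent for Learning With the q-Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask which classes of $[0,1]$-valued functions can be learned at a fast rate with respect to the $q$-loss, by rules which take their values in the class. We show that every class has a critical exponent $q^*\in[1,\infty]$, given by an explicit condition on power means, which equals 1 exactly when the class is convex. If the metric entropy is $O(\varepsilon^{-p})$ with $p<2$, the sample complexity is $\Theta(\varepsilon^{-2})$ for $1<q<q^*$ and $O(\varepsilon^{-(1+p/2)})$ for $q>q^*$. The same exponent is the threshold for the uniqueness of nearest points and for the absence of spurious local minima. We also describe the transition at $q^*$, and compute $q^*$ for kernel machines with a link function.**

***Index Terms*—Bernstein condition, kernel machines, learning sample complexity, local minima, nearest point map, nonconvex classes.**

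## I. Introduction

Let $G$ be a class of functions from $\Omega$ into $[0,1]$, let $P$ be the unknown distribution of a pair $(X,Y)\in\Omega\times[0,1]$, and fix $1<q<\infty$. The *loss* of $g$ is $\ell_g(x,y)=|g(x)-y|^q$, and its *risk* is $\mathbb E_P\ell_g$. A learning rule, possibly randomized, receives $n$ independent copies of $(X,Y)$ and returns a member of $G$. The *sample complexity* $\mathcal C^q_G(\varepsilon,\delta)$ is the least $n$ for which some rule comes within $\varepsilon$ of the minimal risk with probability at least $1-\delta$, whatever $P$ is. If only distributions with $Y=T(X)$ are allowed, for a single target $T$ which the rule may know, we write $\mathcal C^q_{G,T}(\varepsilon,\delta)$.

Mendelson [12] proved that if $G$ is convex, has metric entropy $O(\varepsilon^{-p})$ with $p<2$, and $q\ge2$, then $O(\varepsilon^{-(2-2/q)(1+p/2)})$ examples suffice. He was interested in the price of increasing $q$, and his bound does deteriorate with $q$. The factor $2-2/q$ is now known to be unnecessary, because the $q$-loss is exp-concave on bounded sets (Vijaykumar [18]; see also Audibert [1]).

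These results fix a convex class and vary the loss. Here we ask a different question: *for a given $q$, which classes admit a fast rate, and how does that collection change with $q$?* It turns out that the collection grows with $q$, and that the following condition describes it. For $a,b\ge0$ put $M_q(a,b)=((a^q+b^q)/2)^{1/q}$.

*Definition 1.1:* $G$ is *convex of order* $q\geq 1$ if for all $g_0,g_1\in G$ there is some $h\in G$ such that, pointwise on $\Omega$,
$$1-M_q(1-g_0,1-g_1)\le h\le M_q(g_0,g_1). \tag{1.1}$$
The *critical exponent* $q^*=q^*(G)$ is the infimum of these orders, and is $\infty$ if there are none.

For $q=1$, (1.1) says that $h$ is the midpoint of $g_0$ and $g_1$. As $q$ increases, the permitted interval widens toward the whole interval between them.

Write $H(\varepsilon,G)=\sup_{\mu_n}\log N(\varepsilon,G,L_2(\mu_n))$, where $N$ is the covering number and the supremum is over all empirical measures. A *spurious local minimum* of a risk is a function which minimizes it in a uniform-norm neighborhood in $G$, but not in all of $G$. All classes are assumed closed under pointwise convergence.

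*Theorem 1.2:* Assume that $H(\varepsilon,G)\le\gamma\varepsilon^{-p}$ for some $0<p<2$, and let $1<q<\infty$.

1) If $q>q^*$, then for every $P$ the risk has an almost surely unique minimizer and no spurious local minima. With $B=2q/(q-q^*)$,
$$\mathcal C^q_G(\varepsilon,\delta)\le C_{p,\gamma,q}\,\frac{B^{1-p/2}}{\varepsilon^{1+p/2}}+C\,\frac B\varepsilon\log\frac1\delta .$$

2) If $q<q^*$, then some target has two nearest points in $G$ with respect to some $L_q(\mu)$, and the empirical risk of some noise-free sample has a spurious local minimum. For all small $\varepsilon$ and all $\delta\le1/8$,
$$\frac{c_{G,q}}{\varepsilon^2}\log\frac1\delta\le\mathcal C^q_G(\varepsilon,\delta)\le\frac{C_{p,\gamma,q}}{\varepsilon^2}\log\frac1\delta .$$
If distinct members of $G$ always differ at infinitely many points, the lower bound also holds for $\mathcal C^q_{G,T}$ with a suitable $T$.

Thus, apart from at most one value of $q$, four properties of a class are equivalent:

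- the sample complexity is $o(\varepsilon^{-2})$;
- the sample complexity is $O(\varepsilon^{-(1+p/2)})$;
- nearest points are always unique;
- no empirical risk has a spurious local minimum.

Each of them, once it holds, holds for all larger $q$.

The second theorem describes the transition. If $g^*$ minimizes the risk, we call $f=\ell_g-\ell_{g^*}$ an *excess loss*. Let $B_q$ be the least constant for which the Bernstein condition $\mathbb E_Pf^2\le B_q\mathbb E_Pf$ holds for all $P$ and all excess losses, and set
$$\kappa(q)=\limsup_{\varepsilon\to0}\,\limsup_{\delta\to0}\frac{\varepsilon\,\mathcal C_G^q(\varepsilon,\delta)}{\log(1/\delta)} .$$

*Theorem 1.3:* Let $G$ be as in Theorem 1.2, with $1<q^*<\infty$ and with values in $[\eta,1-\eta]$ for some $\eta>0$. Then $B_{q^*}=\kappa(q^*)=\infty$, and for every $q>q^*$
$$\eta^{2q}\,\frac{2q}{q-q^*}\le B_q\le\frac{2q}{q-q^*}.$$
Moreover, $\kappa(q)\asymp(q-q^*)^{-1}$ as $q\downarrow q^*$.

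The closest earlier work is that of Lee, Bartlett, and Williamson [11] on the squared loss. They proved fast rates for convex classes, and a lower bound of order $\varepsilon^{-2}$ for nonconvex ones in which the range of the labels is chosen according to the class. (A gap found in [15] was later repaired under an additional assumption.) Fast rates for a nonconvex class and a favorably placed target were obtained in [14], [15], and multiple nearest points were shown in [13] to slow down empirical minimization.

Van Erven *et al.* [7] related the Bernstein condition to mixability and to uniqueness of minimizers, and noted that it was unknown whether any algorithm has uniform fast rates in a nonconvex class. Spurious local minima were constructed for single neurons in [2], and for nonconvex cones with unrestricted labels in [6]. To our knowledge, the characterization for a fixed label range, the existence of a threshold in $q$, and the general equivalence with the absence of spurious local minima have not appeared before.

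Sections II and III treat the geometry above and below $q^*$. Section IV contains the lower bounds and completes the proofs of both theorems. Section V gives examples, including every rate $\varepsilon^{-\alpha}$, $1<\alpha\le2$, at $q=q^*$. Section VI deals with kernel machines.

We now fix our conventions. Points of $\Omega$ are measurable. Every class $G$ is compact in the topology of pointwise convergence, has a countable sequentially dense subset of measurable functions, and has $H(\varepsilon,G)<\infty$ for all $\varepsilon>0$. By the uniform law of large numbers, each risk is a uniform limit of empirical risks. It is therefore continuous on $G$ and attains its minimum, which we denote by $\Phi(P)$. Empirical means are denoted by $\mathbb E_n$. The letters $c,C$ stand for positive constants which may change between occurrences and never depend on $n,\varepsilon,\delta$.

We use two facts about empirical processes. For a class $F$ of functions into $[-1,1]$, set
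$$\mathcal R_n(t)=\mathbb E\sup\Big\{\Big|\frac1n\sum_{i=1}^n\sigma_if(Z_i)\Big| : f\in F,\ \mathbb Ef^2\le t\Big\},$$
where $(Z_i)$ is the sample and $(\sigma_i)$ are independent random signs.

*Theorem 1.4:*

1) [12, Lemma 2.5] If $H(\varepsilon,F)\le\gamma\varepsilon^{-p}$ with $0<p<2$, then
$$\mathcal R_n(t)\le C_{p,\gamma}\big(n^{-2/(2+p)}+n^{-1/2}t^{(2-p)/4}\big).$$

2) [3, Theorem 3.3] Suppose that $B\ge1$ and $\mathbb Ef^2\le B\,\mathbb Ef$ on $F$. Let $\psi\ge B\mathcal R_n$ be nondecreasing, with $\psi(t)/\sqrt t$ nonincreasing, and let $t_0>0$ be its fixed point. With probability at least $1-\delta$, every $f\in F$ satisfies
$$\mathbb Ef\le2\mathbb E_nf+C\Big(\frac{t_0}B+\frac{B\log(1/\delta)}n\Big).$$

The first part is stated in [12] for nonnegative functions. The form above follows by taking positive and negative parts.

## II. Above the Critical Exponent

### A. Averaging the Losses

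We say that the losses *can be averaged* on a set $Z\subset\Omega\times[0,1]$ if for all $g_0,g_1\in G$ and $\lambda\in[0,1]$ there is some $h\in G$ with
$$\ell_h\le(1-\lambda)\ell_{g_0}+\lambda\ell_{g_1}\quad\text{on }Z. \tag{2.1}$$
This is Fan's notion of a convex-like family [9]. Note that (1.1) is exactly (2.1) with $\lambda=1/2$ and $Z=\Omega\times\{0,1\}$.

*Lemma 2.1:* $G$ is convex of order $q$ if and only if $q\ge q^*$. In that case the losses can be averaged on all of $\Omega\times[0,1]$. Also, $q^*=1$ if and only if $G$ is convex.

*Proof:* $M_q$ is continuous and nondecreasing in $q$. Hence the sets of solutions $h$ of (1.1), for $q>q^*$, are nonempty, compact and nested, and any point of their intersection is a solution for $q^*$. This proves the first assertion. The last one follows because a closed set containing its midpoints is convex.

Let $h$ satisfy (1.1), and let $y\in[0,1]$. By Minkowski's inequality,
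$$\begin{aligned}h-y&\le M_q(g_0,g_1)-y\le M_q(|g_0-y|,|g_1-y|),\\ y-h&\le M_q(1-g_0,1-g_1)-(1-y)\le M_q(|g_0-y|,|g_1-y|).\end{aligned} \tag{2.2}$$
This is (2.1) for $\lambda=1/2$. Iteration gives all dyadic $\lambda$, and compactness gives the rest. □

Averaging at one exponent controls the variance at every larger exponent.

*Lemma 2.2:* If $q>q^*$, then for every $P$ and every excess loss $f$,
$$\mathbb Ef^2\le\frac{2q}{q-q^*}\,\mathbb Ef .$$

*Proof:* Put $\theta=q^*/q$, $u=\ell_g$ and $v=\ell_{g^*}$, so that $u^\theta$ and $v^\theta$ are $q^*$-losses. By Lemma 2.1, for each $\lambda$ some member of $G$ has $q$-loss at most $((1-\lambda)v^\theta+\lambda u^\theta)^{1/\theta}$. The expectation of this expression is therefore smallest at $\lambda=0$. Its derivative in $\lambda$ is bounded, so we may differentiate at $0$ to obtain
$$\mathbb Ev\le\mathbb E\,u^\theta v^{1-\theta}. \tag{2.3}$$
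For $u,v\in[0,1]$, the inequality of Cartwright and Field [5] gives
$$\theta u+(1-\theta)v-u^\theta v^{1-\theta}\ge\tfrac12\theta(1-\theta)(u-v)^2 .$$
(By symmetry one may take $u\le v$. Then apply Taylor's formula at $v$ to $t\mapsto t^\theta v^{1-\theta}$, whose second derivative on $(0,v]$ is at most $-\theta(1-\theta)$.) Taking expectations and using (2.3), we get $\theta\,\mathbb Ef\ge\frac12\theta(1-\theta)\mathbb Ef^2$. □

*Corollary 2.3:* If $q\ge q^*$, no risk has a spurious local minimum. If $q>q^*$, any two minimizers of a risk agree almost surely.

*Proof:* Let $g_1$ be a minimizer, let $g_0\in G$, and choose $h$ as in (2.1) with $Z=\Omega\times[0,1]$. The excess risk of $h$ is at most $1-\lambda$ times that of $g_0$. Taking $y=g_0(x)$ in (2.1) gives $\|h-g_0\|_\infty\le\lambda^{1/q}$. This proves the first claim.

If $q>q^*$ and $g_0$ is also a minimizer, then $\ell_{g_0}=\ell_{g_1}$ almost surely, by Lemma 2.2. The function $h$ in (1.1) then has $\ell_h\le\ell_{g_0}$ almost surely. Where $g_0(X)\ne g_1(X)$, the label is the midpoint of these two values and $h(X)$ lies strictly between them, so the inequality is strict. That event must have probability zero. □

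### B. Deviation Estimates

*Lemma 2.4:* Assume that $H(\cdot,G)$ is bounded as in Theorem 1.2. Let $B\ge1$, and suppose that for every $P$, each excess loss with $\mathbb Ef\ge\varepsilon$ satisfies $\mathbb Ef^2\le B\,\mathbb Ef$. Then
$$\mathcal C^q_G(\varepsilon,\delta)\le C_{p,\gamma,q}B^{1-p/2}\varepsilon^{-(1+p/2)}+CB\varepsilon^{-1}\log(1/\delta).$$

*Proof:* Let $F$ be the set of excess losses with $\mathbb Ef\ge\varepsilon$. The loss is $q$-Lipschitz, so $H(\rho,F)\le\gamma(q/\rho)^p$. In the second part of Theorem 1.4, take $\psi$ to be $B$ times the bound in the first part. Its fixed point satisfies $t_0\le C_{p,\gamma,q}(B^2/n)^{2/(2+p)}$.

For $n$ as in the statement, it follows that with probability at least $1-\delta$ every $f\in F$ has $\mathbb Ef\le2\mathbb E_nf+\varepsilon/2$, and hence $\mathbb E_nf\ge\varepsilon/4$. On this event, any rule which minimizes the empirical risk to within $\varepsilon/5$ succeeds. □

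Lemmas 2.2 and 2.4 and Corollary 2.3 prove the first part of Theorem 1.2. Since $\mathbb Ef^2\le1$, Lemma 2.4 always applies with $B=1/\varepsilon$. This gives the upper bound in the second part, for every $q$.

## III. Below the Critical Exponent

### A. Nearest Points and Local Minima

By the theorem of Bunt and Motzkin, a subset of Euclidean space in which every point has a unique nearest point is convex. In our setting the targets are confined to a cube, but the measure may vary. The corresponding statement, proved in the Appendix, is the following.

*Lemma 3.1:* Let $1<q<q^*$. There are a probability measure $\mu$ with finite support $S\subset\Omega$, a target $T:S\to(0,1)$, and two minimizers of $\mathbb E_\mu|g-T|^q$ in $G$ which differ on $S$.

Multiple minimizers do not by themselves produce a spurious local minimum, since they may form a connected set. We split that set by changing the weight and the label of one point.

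*Theorem 3.2:* If $1<q<q^*$, the empirical risk of some noise-free sample has a spurious local minimum.

*Proof:* Take $\mu$ and $T$ from Lemma 3.1. Let $J(g)=\mathbb E_\mu|g-T|^q$, and let $G^*$ be the set of minimizers of $J$. Choose $x\in S$ with
$$a=\min_{g\in G^*}g(x)<b=\max_{g\in G^*}g(x),$$
and put $m=(a+b)/2$. The function $z(t)=|t-T(x)|^{q-1}\operatorname{sgn}(t-T(x))$ is strictly increasing, and for each $\beta$
$$\psi(t)=|t-T(x)|^q+\beta z(t)=|z(t)|^{q/(q-1)}+\beta z(t)$$
is a strictly convex function of $z(t)$. Choose $\beta$ with $\psi(a)=\psi(b)$ and then increase it slightly, so that
$$\psi(m)<\psi(a)<\psi(b).$$
By convexity in $z$, the maximum of $\psi$ on $[a,m]$ is $\psi(a)$.

For small $\tau>0$, multiply the weight $\mu_x$ of $x$ by $1-\tau$, and move its label to $T(x)+\tau\beta/q\in(0,1)$. The new, unnormalized, risk is
$$J_\tau(g)=J(g)-\tau\mu_x\psi(g(x))+o(\tau),$$
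uniformly in $g$. For every compact $A\subset G$, it follows that
$$\lim_{\tau\downarrow0}\frac{\min_AJ_\tau-\min_GJ}{\tau\mu_x}=-\max_{g\in A\cap G^*}\psi(g(x)),$$
where the right side is $+\infty$ if $A\cap G^*$ is empty. Thus, for small $\tau$,
$$\min_GJ_\tau<\min_{\{g(x)\le m\}}J_\tau<\min_{\{g(x)=m\}}J_\tau .$$
These strict inequalities survive normalization and a small change of the weights, so we may assume that $J_\tau$ is an empirical risk. A minimizer over $\{g(x)\le m\}$ lies in the open set $\{g(x)<m\}$ and is not a global minimizer. □

### B. Ties

A *tie* is a finitely supported distribution with two minimizers whose losses differ somewhere on its support. The next lemma holds for every $q\ge1$.

*Lemma 3.3:* Suppose that the losses cannot be averaged on $Z$. Then there is a distribution $Q$ with finite support $Z_0\subset Z$ such that, for $L=\{\ell_g|_{Z_0}:g\in G\}$, the minimum of $\mathbb E_Q$ on $\operatorname{conv}L$ is attained at some $w\notin L$. In particular, $Q$ is a tie.

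*Proof:* Let $m$ be a right side of (2.1) for which there is no solution $h$. By compactness there are a finite $Z_0\subset Z$ and $\Delta>0$ such that $\max_{Z_0}(\ell_h-m)\ge\Delta$ for all $h\in G$. Choose $t>0$ with $e^{t\Delta}>|Z_0|$, and let $w$ minimize
$$\Psi(u)=\sum_{z\in Z_0}e^{t(u(z)-m(z))}$$
on the compact set $\operatorname{conv}L$. We have $\Psi(w)\le\Psi(m)=|Z_0|$, whereas $\Psi\ge e^{t\Delta}$ on $L$. Hence $w\notin L$.

The gradient of $\Psi$ at $w$ has positive coordinates; let $Q$ be proportional to it. By the first-order condition, $w$ minimizes $\mathbb E_Q$ on $\operatorname{conv}L$. Any representation of $w$ as a convex combination of points of $L$ uses at least two distinct points, and all of them are minimizers. □

*Corollary 3.4:* If $1<q<q^*$, there is a tie. If distinct members of $G$ always differ at infinitely many points, there is a tie supported on the graph of a target.

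*Proof:* For the first claim apply Lemma 3.3 to $\Omega\times\{0,1\}$.

For the second, take $S,\mu,T$ and minimizers $g_0,g_1$ from Lemma 3.1. If their losses differ on $S$, we are done. Otherwise, after relabeling, there are $x\in S$ and $d>0$ with $g_0(x)=T(x)-d$ and $g_1(x)=T(x)+d$. Let $T'$ equal $g_0$ outside $S$, $T$ on $S\setminus\{x\}$, and $g_1(x)$ at $x$.

Suppose that the losses can be averaged on the graph of $T'$. For $0<\lambda<1$, (2.1) gives $h_\lambda\in G$ such that
$$|h_\lambda-g_0|^q\le\lambda\ \text{ off }S,\qquad |h_\lambda-T|\le|g_0-T|\ \text{ on }S\setminus\{x\},$$
and $|h_\lambda(x)-g_1(x)|<2d$. The last inequality implies $h_\lambda(x)>g_0(x)$. Since $g_0$ is a minimizer, we must have $|h_\lambda(x)-T(x)|\ge d$, and so $h_\lambda(x)\ge g_1(x)$.

A cluster point of $h_\lambda$ as $\lambda\to0$ agrees with $g_0$ off $S$ and differs from it at $x$, contrary to the assumption. Hence Lemma 3.3 applies to the graph of $T'$. □

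Some assumption is needed for the second claim. On a one-point space, a noise-free target is determined by one example, whatever the class.

## IV. Learning Sample Complexity

### A. The Slow Rate

We use the following form of Le Cam's two-point method [17].

*Lemma 4.1:* Let $P$ be finitely supported, and let $P_\pm=(1\pm\xi)P$, where $\mathbb E_P\xi=0$ and $|\xi|\le1/2$. Suppose that
$$2\Phi(P)-\Phi(P_+)-\Phi(P_-)>2\varepsilon. \tag{4.1}$$
Then any rule with accuracy $\varepsilon$ and failure probability at most $\delta$ under both $P_+$ and $P_-$ uses
$$n\ge\frac{\log(1/(4\delta))}{2\,\mathbb E_P\xi^2}$$
examples.

*Proof:* The left side of (4.1) is the minimum over $G$ of the sum of the two excess risks. Thus no function is $\varepsilon$-optimal for both distributions, and the rule distinguishes them with both error probabilities at most $\delta$. By the Cauchy–Schwarz inequality,
$$2\delta\ge\sum\min\{P_+^n,P_-^n\}\ge\tfrac12\Big(\mathbb E_P\sqrt{1-\xi^2}\Big)^{2n}\ge\tfrac12e^{-2n\mathbb E_P\xi^2}.$$
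The last step uses $\sqrt{1-\xi^2}\ge e^{-\xi^2}$ and Jensen's inequality. □

*Proof of Theorem 1.2:* Only the lower bounds remain. Let $P$ be a tie given by Corollary 3.4, with minimizers $g_0,g_1$. Put $f=\ell_{g_1}-\ell_{g_0}$, so that $\mathbb E_Pf=0$ and $\sigma^2=\mathbb E_Pf^2>0$. For $\varepsilon\le\sigma^2/6$ take $\xi=3\varepsilon f/\sigma^2$.

Bound $\Phi(P_+)$ by the risk of $g_0$, and $\Phi(P_-)$ by that of $g_1$. The left side of (4.1) is then at least $\mathbb E_P\xi f=3\varepsilon$, and Lemma 4.1 gives
$$n\ge\frac{\sigma^2}{18\varepsilon^2}\log\frac1{4\delta}.$$
If $P$ is supported on the graph of a target, so are $P_\pm$. □

### B. Optimality of the Fast Rate

The standard local packing argument [19] shows that the first part of Theorem 1.2 is sharp for individual classes.

*Theorem 4.2:* Let $G$ take values in $[\eta,1-\eta]$, and assume that $H(\varepsilon,G)\asymp\varepsilon^{-p}$ as $\varepsilon\to0$, where $0<p<2$. For $q>q^*$, small $\varepsilon$, and $\delta\le1/8$,
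$$\mathcal C^q_G(\varepsilon,\delta)\asymp\varepsilon^{-(1+p/2)}+\varepsilon^{-1}\log(1/\delta).$$

*Proof:* Given $\mu$ and $g\in G$, define $P_g$ by $X\sim\mu$, $Y\in\{0,1\}$, and
$$\Pr\{Y=1\mid X\}=\frac{g(X)^{q-1}}{g(X)^{q-1}+(1-g(X))^{q-1}}.$$
The conditional risk is strongly convex on $[\eta,1-\eta]$, and its derivative vanishes at $g(X)$. Hence the excess risk of $h\in G$ under $P_g$ is at least $c_1\|h-g\|^2_{L_2(\mu)}$. The Kullback–Leibler divergence between $P_g$ and $P_h$ is at most $C\|h-g\|^2_{L_2(\mu)}$. Define $\rho$ by $\varepsilon=c_1\rho^2/5$.

Choose $\mu$ for which $G$ contains $\exp(2c\rho^{-p})$ functions at mutual distances at least $\rho$. For a large constant $K$, the class is covered by $\exp(c\rho^{-p})$ balls of radius $K\rho$. One ball therefore contains at least $\exp(c\rho^{-p})$ of the separated functions. A successful rule identifies which of these generated the data, so Fano's inequality gives $n\rho^2\ge c\rho^{-p}$. This is the first term.

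For the second term, choose $x$ such that $\{g(x):g\in G\}$ is not a single point. This set is compact and, by (1.1), has no gaps, so it is an interval. Let $\mu$ be the point mass at $x$, and choose $g,h$ with $|g(x)-h(x)|=\rho$. Apply Lemma 4.1 to $P_+=P_g$ and $P_-=P_h$. Here $|\xi|\le C\rho$, and the left side of (4.1) is at least $c_1\rho^2/2>2\varepsilon$. □

### C. The Transition

Theorem 1.3 rests on two converses. The first reverses Lemma 2.2: the Bernstein condition at $q$ implies convexity of a strictly smaller order.

*Lemma 4.3:* Let $G$ take values in $[\eta,1-\eta]$, and let $q>1$ and $B>0$. Suppose that $\mathbb E_Pf^2\le B\,\mathbb E_Pf$ for every finitely supported $P$ and every excess loss. Then $G$ is convex of order
$$r=\max\{1,\ q(1-2\eta^{2q}/B)\}.$$

*Proof:* Assume not, and put $\theta=r/q<1$. Apply Lemma 3.3 to the $r$-loss on $\Omega\times\{0,1\}$, obtaining $Q$, $L$ and $w\in(\operatorname{conv}L)\setminus L$. All vectors in $\operatorname{conv}L$ are strictly positive. Let $P$ be the distribution proportional to $w^{1-1/\theta}Q$, and consider the strictly convex function
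$$J(a)=\mathbb E_P\,a^{1/\theta},\qquad a\in\operatorname{conv}L .$$
Its gradient at $w$ is a positive multiple of $Q$, so $w$ is its unique minimizer.

Now let $v$ be the $q$-loss of a minimizer of the $q$-risk under $P$, and let $u$ be the $q$-loss of any member of $G$. Both take values in $[\eta^q,1]$ on the support of $P$. By Taylor's formula,
$$v^{1-\theta}(u^\theta-v^\theta)\ge\theta(u-v)-\tfrac12\theta(1-\theta)\eta^{-2q}(u-v)^2 .$$
Since $(1-\theta)B\le2\eta^{2q}$, the right side has nonnegative expectation. This says that $\langle\nabla J(v^\theta),u^\theta-v^\theta\rangle\ge0$ for every $u^\theta\in L$. Hence $v^\theta$ minimizes $J$ on $\operatorname{conv}L$, and $w=v^\theta\in L$, a contradiction. □

The second converse shows that no learning rule can avoid a large Bernstein constant. Its proof locates a point at which $\Phi$ is strongly curved. A relation between the curvature of the minimal risk and mixability appears in [8].

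*Lemma 4.4:* Let $P$ be finitely supported, and let $f=\ell_g-\ell_{g^*}$ satisfy $\mathbb E_Pf^2\ge17\,\mathbb E_Pf>0$. For every $\varepsilon\le\mathbb E_Pf/3$ and $\delta<1/4$,
$$\mathcal C^q_G(\varepsilon,\delta)\ge\frac{\mathbb E_Pf^2}{256\,\mathbb E_Pf}\cdot\frac1\varepsilon\log\frac1{4\delta}.$$

*Proof:* Let $a$ and $V$ be the mean and variance of $f$. Then $V\ge16a$ and $V\ge\mathbb E_Pf^2/2$. Put $\tau=2a/V\le1/8$, and for $|t|\le\tau$ define
$$P_t=(1-t(f-a))P,\qquad\psi(t)=\Phi(P_t)-\mathbb E_{P_t}\ell_{g^*}.$$
The density of $P_t$ lies in $[3/4,5/4]$. Also, $\psi\le0$, $\psi(0)=0$, and $\psi(\tau)\le\mathbb E_{P_\tau}f=a-\tau V=-a$.

Let $N=\lfloor\sqrt{a/(3\varepsilon)}\rfloor$ and $s=\tau/N$, and set
$$D_k=2\psi(ks)-\psi((k+1)s)-\psi((k-1)s).$$
Summation by parts gives
$$\sum_{k=0}^{N-1}(N-k)D_k=-\psi(\tau)-N\psi(-s)\ge a,$$
so $D_k\ge a/N^2\ge3\varepsilon$ for some $k$. Since $\mathbb E_{P_t}\ell_{g^*}$ is affine in $t$, this $D_k$ is the left side of (4.1) for the distribution $P_{ks}$ and
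$$\xi=\frac{s(f-a)}{1-ks(f-a)}.$$
We have $|\xi|\le1/3$ and, because $N^2\ge a/(12\varepsilon)$,
$$\mathbb E_{P_{ks}}\xi^2\le\tfrac43s^2V\le64a\varepsilon/V .$$
Lemma 4.1 completes the proof. □

*Proof of Theorem 1.3:* The upper bounds on $B_q$ and $\kappa(q)$ follow from Lemmas 2.2 and 2.4.

Let $B'_q\le B_q$ be the best Bernstein constant for finitely supported distributions. Since $q^*>1$, Lemma 4.3 gives $q^*\le q(1-2\eta^{2q}/B)$ for every finite $B>B'_q$. Hence $B'_{q^*}=\infty$, and $B'_q\ge2q\eta^{2q}/(q-q^*)$ for $q>q^*$.

If there is a tie, then $\kappa(q)=\infty$ by the proof of Theorem 1.2. If there is none and $B_q'>17$, then $\kappa(q)\ge B'_q/256$ by Lemma 4.4. The condition $B_q'>17$ holds for all $q\ge q^*$ sufficiently close to $q^*$. □

## V. Basic Examples

### A. Finite and Infinite Exponents

*Example 5.1:* A solution of (1.1) agrees with $g_0$ and $g_1$ where they agree, and lies strictly between them elsewhere. Therefore $q^*=\infty$ for every finite or $\{0,1\}$-valued class with at least two members.

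The same holds for the connected class of functions $e^{-(x-w)^2}$ on $[0,1]$, with $0\le w\le1$. The members with $w=0$ and $w=1$ agree at $x=1/2$, and no other member takes that value there.

*Example 5.2:* Let $\Omega$ have three points, let $I=[1/4,3/4]$, and set
$$G_\tau=\{(s,t,U(s,t)):s,t\in I\},\qquad U(s,t)=\frac{s+t}2+\tau s^2t .$$
For any $q>1$, we have $1<q^*(G_\tau)\le q$ when $\tau>0$ is small enough.

Indeed, $G_\tau$ is not convex. For $a,b\in I$, the interval in (1.1) contains all points within $c_q(a-b)^2$ of $(a+b)/2$. Given two members of $G_\tau$, let $d$ be the larger of the differences in $s$ and in $t$. At the midpoint of the parameters, $U$ differs from the average of its two values by $O(\tau d^2)$. Both partial derivatives of $U$ are at least $1/2$, so this error is removed by shifting the parameter with the larger difference by $O(\tau d^2)$. The resulting function satisfies (1.1).

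No smooth change of the individual coordinates makes $G_\tau$ convex. Such a change would flatten the surface and give $U=\phi_3(\phi_1(s)+\phi_2(t))$. This would force $\partial_s\partial_t\log(\partial_sU/\partial_tU)=0$, which is false.

### B. Rates at the Critical Exponent

The value $q^*$ has to be excluded from Theorem 1.2.

*Theorem 5.3:* For every $q>1$ and $1<\alpha\le2$, there is a one-parameter class on a two-point space with $q^*=q$ and $\mathcal C^q_G(\varepsilon,1/8)=\varepsilon^{-\alpha+o(1)}$.

*Proof:* First let $\alpha=2-2/k$ with $2<k<\infty$. Set
$$\phi(s)=(2^{-q}+s+|s|^k)^{1/q},\qquad G=\{x\mapsto\phi(wx):|w|\le R\}$$
on $\Omega=\{-1,1\}$. The function $(1-u^{1/q})^q$ has a positive second derivative on $(0,1)$, so $(1-\phi)^q$ has one at $0$. Choose $R\le1/2$ so small that on $[-R,R]$ we have $0<\phi<1$ and $(1-\phi)^q$ is strongly convex. As $\phi^q$ is convex too, averaging the parameters shows that $q^*\le q$.

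For the lower bound, let $P$ be uniform on $(1,0)$ and $(-1,0)$, and let $\xi=tx$. The risks under $P_\pm$ are $2^{-q}\pm tw+|w|^k$. For small $t>0$ the left side of (4.1) equals $c_kt^{k/(k-1)}$, and Lemma 4.1 gives $n\ge c\varepsilon^{-\alpha}$. The entropy of $G$ is logarithmic, so Theorem 1.2 applies with every $p>0$, and this lower bound excludes $q>q^*$.

For the upper bound, let $s,t\in[-R,R]$ and $m=(s+t)/2$. The midpoint inequalities for $\phi^q$ and $(1-\phi)^q$ hold with slack $c|s-t|^k$, by Clarkson's inequality and by strong convexity, respectively. Put $M=M_q(|\phi(s)-y|,|\phi(t)-y|)\le1$. Carrying the slack through (2.2) gives $|\phi(m)-y|\le M-c|s-t|^k$, and so
$$|\phi(m)-y|^q\le M^q-cM^{q-1}|s-t|^k .$$
On the other hand, $\big||\phi(s)-y|^q-|\phi(t)-y|^q\big|\le CM^{q-1}|s-t|$. Thus, if $h$ has the average of the parameters of $g$ and $g^*$, and $f=\ell_g-\ell_{g^*}$, then
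$$\ell_h\le\tfrac12(\ell_g+\ell_{g^*})-c|f|^k .$$
Since $g^*$ is a minimizer, $\mathbb E|f|^k\le C\,\mathbb Ef$, whence $\mathbb Ef^2\le C(\mathbb Ef)^{2/k}$. Lemma 2.4 with $B=C\varepsilon^{2/k-1}$ gives $n=O(\varepsilon^{-\alpha-p/k})$ for every $0<p<2$.

For $\alpha=2$, omit the term $|s|^k$. The left side of (4.1) becomes $2tR$, and the general upper bound of order $\varepsilon^{-2}$ applies. □

## VI. Application: Kernel Machines With a Link

Following [12], we model a kernel machine by linear functionals on an ellipsoid $\mathcal E\subset\ell_2$. Here $\mathcal E$ is the image of the unit ball under a diagonal operator $A$ with entries $1=a_1\ge a_2\ge\cdots\ge0$. Let $\phi:[-R,R]\to(0,1)$ be a $C^2$ function with $\phi'>0$, and consider the class
$$G_\phi=\{x\mapsto\phi(\langle w,x\rangle):\|w\|\le R\}$$
on $\mathcal E$. It is closed, by the weak compactness of the ball.

It is well known when a loss composed with a link is convex in the parameters [16]. For $G_\phi$, that condition determines the critical exponent.

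*Theorem 6.1:* $G_\phi$ is convex of order $q$ if and only if $\phi^q$ and $(1-\phi)^q$ are convex. Hence
$$q^*(G_\phi)=1+\max_{[-R,R]}\max\Big\{-\frac{\phi\,\phi''}{(\phi')^2},\ \frac{(1-\phi)\phi''}{(\phi')^2}\Big\}.$$

*Proof:* If both functions are convex, average the weight vectors.

Conversely, apply (1.1) to the weights $se_1$ and $te_1$, and let $m$ be the first coordinate of the weight of $h$. At the points $\lambda e_1$, $|\lambda|\le1$, we get
$$\phi^q(\lambda m)\le\tfrac12\big(\phi^q(\lambda s)+\phi^q(\lambda t)\big).$$
Equality holds at $\lambda=0$, so the derivatives agree there, and $m=(s+t)/2$. At $\lambda=1$, (1.1) now gives the midpoint inequalities for both $\phi^q$ and $(1-\phi)^q$. The formula follows by differentiating twice. □

*Corollary 6.2:* Let $\phi(s)=1/(1+e^{-s})$ and $a_j=j^{-b}$ with $b>0$. Then $q^*=e^R$, and for small $\varepsilon$ and $\delta\le1/8$,
$$\mathcal C^q_{G_\phi}(\varepsilon,\delta)\asymp\begin{cases}\varepsilon^{-2}\log(1/\delta),&1<q<e^R,\\[2pt] \varepsilon^{-1-1/(1+2b)}+\varepsilon^{-1}\log(1/\delta),&q>e^R.\end{cases}$$
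In particular, for the squared loss the rate jumps at $R=\log2$.

*Proof:* The two quotients in Theorem 6.1 are $e^s-1$ and $e^{-s}-1$, so $q^*=e^R$. By Theorems 1.2 and 4.2, it remains to check that $H(\varepsilon,G_\phi)\asymp\varepsilon^{-2/(1+2b)}$. Since $\phi$ is bi-Lipschitz, we may consider the linear class instead.

For any $\mu$ on $\mathcal E$, the operator $w\mapsto\langle w,\cdot\rangle$ into $L_2(\mu)$ is $A$ followed by an operator of Hilbert–Schmidt norm at most 1. Its $(2j-1)$th singular value is thus at most $j^{-b-1/2}$. By Carl's inequality [4], its entropy numbers are $O(j^{-b-1/2})$ as well, which is the upper estimate.

For the lower estimate, let $\mu$ be uniform on $a_1e_1,\dots,a_me_m$. The linear class then contains an $m$-dimensional ball of radius $Rm^{-b-1/2}$, and a comparison of volumes applies. □

## VII. Concluding Remarks

The threshold concerns rules with values in $G$. A rule which may leave the class attains fast rates on both sides of $q^*$ [18]. It also concerns small $\varepsilon$, since the constant in the slow rate is determined by the variance of a tie and may be small.

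At $q=q^*$ there are no spurious local minima, and Theorem 1.3 rules out the Bernstein condition for nonconvex classes bounded away from $0$ and $1$. Theorem 5.3 shows that the rate there depends on finer properties of the class. We have not determined it in general.

## Appendix: Nearest Points

Here we prove Lemma 3.1. The use of a fixed point theorem to study sets with unique nearest points is classical; see Klee [10]. In the argument below, both the target and the measure depend on the unknown point.

*Proof of Lemma 3.1:* Choose $g_0,g_1$ for which (1.1) has no solution, and let $I_x=[\alpha_x,\beta_x]$ be the interval it prescribes at $x$. By compactness, there are a finite $S\subset\Omega$ and $\rho>0$ such that
$$\max_{x\in S}\operatorname{dist}(h(x),I_x)\ge2\rho\qquad\text{for all }h\in G. \tag{A.1}$$
Fix $0<\eta<1/2$ with $2q\eta\le\rho^q/2$ and $|S|\eta<\rho^{q+1}/2$.

For $x\in S$, let $T_x:\mathbb R\to[\eta,1-\eta]$ be continuous, equal to $1-\eta$ on $(-\infty,\alpha_x-\rho]$ and to $\eta$ on $[\beta_x+\rho,\infty)$. Let
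$$m_x(t)=\eta+\max\{0,\operatorname{dist}(t,I_x)-\rho\}.$$
For $v,h\in[0,1]^S$ define
$$J_v(h)=\sum_{x\in S}m_x(v_x)\,|h_x-T_x(v_x)|^q .$$
Up to normalization, $J_v$ is a risk of the kind which appears in the lemma.

If the lemma is false, each $J_v$ has a unique minimizer $\pi(v)$ in the compact set $G|_S$. The map $\pi$ has a closed graph, so it is continuous. By Brouwer's theorem there is some $v=\pi(v)\in G|_S$. The inequality $J_v(v)\le\frac12(J_v(g_0)+J_v(g_1))$ reads
$$\sum_{x\in S}m_x(v_x)\,e_x\le0, \tag{A.2}$$
where, with $y_x=T_x(v_x)$,
$$e_x=|v_x-y_x|^q-\tfrac12\big(|g_0(x)-y_x|^q+|g_1(x)-y_x|^q\big).$$

If $v_x\ge\beta_x+\rho$, then $y_x=\eta$. Replacing $y_x$ by $0$ changes $e_x$ by at most $2q\eta$, and turns it into $v_x^q-\beta_x^q\ge\rho^q$. Hence $e_x\ge\rho^q/2$. The same bound holds if $v_x\le\alpha_x-\rho$, by replacing $y_x$ with $1$. At every other point, $m_x(v_x)=\eta$ and $e_x\ge-1$.

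Finally, by (A.1), at least one point has both $m_x(v_x)\ge\rho$ and $e_x\ge\rho^q/2$. The sum in (A.2) is therefore at least $\rho^{q+1}/2-|S|\eta>0$, a contradiction. □
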